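# Circularization of complex-valued random vectors by independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a random vector $Z$ in $\mathbb C^d$ can be made circularly symmetric by adding independent noise $N$, and how large $N$ must be. We give a necessary and sufficient condition for existence, which for real $Z$ reduces to $\mathbb E\|Z\|<\infty$. Under the constraints $\mathbb E\|Z\|^2\le a^2$ and $\mathbb E\|Z\|^3\le b^3$, where $a\le b$, the least possible value of $\mathbb E\|N\|^2$ has worst-case order $da^2+d^{1/3}b^2$. If a fixed error in total variation is allowed, the order for unit signals drops from $d$ to $d^{1/3}$. Consequences for tests of circular symmetry are given.

## 1 Introduction

Let $Z=(Z^{(1)},\ldots,Z^{(d)})^\top$ be a random vector in $\mathbb C^d$, and put $\Theta:=[-\pi,\pi)$. A random vector $S$ is *circularly symmetric* if it satisfies

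$$H_0:\quad S\stackrel{\mathcal D}{=}\mathrm e^{\mathrm i\vartheta}S\quad\text{for each }\vartheta\in\Theta. \tag{1}$$

We call $N$ a *circularizer* of $Z$ if $N$ is independent of $Z$ and $S=Z+N$ satisfies (1). The *energy* of $N$ is $\mathbb E\|N\|^2$. With $\inf\emptyset:=\infty$, we set

$$\kappa(Z):=\inf\{\mathbb E\|N\|^2: N\text{ is a circularizer of }Z\}.$$

Henze, Lafaye de Micheaux and Meintanis [3] test $H_0$ with an $L^2$-statistic $T_n$ built from empirical characteristic functions. Their Remarks 1.2 and 1.3 develop an analogy between circular and reflective symmetry. There are two standard ways of making a real vector symmetric: attach a random sign, or subtract an independent copy. The complex version of the first is multiplication by a random phase, and it underlies the bootstrap of [3]. The second extends to a finite group of rotations, because one can add an independent rotated copy for each element of the group. The question of this paper is what remains of it for the whole circle. In statistical terms, can noise that does not depend on the signal hide non-circularity from every test, and at what cost?

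We characterize the vectors that have a circularizer (Theorem 3.1). A real Cauchy variable, for instance, has none. We then prove

$$\kappa(Z)\le C\Big(d\,\mathbb E\|Z\|^2+d^{1/3}\big(\mathbb E\|Z\|^3\big)^{2/3}\Big) \tag{2}$$

with an absolute constant $C$, and we show that both terms are of optimal order (Theorems 4.1 and 4.2). The first term is the price of exactness, since it disappears when a fixed error is tolerated (Theorems 5.1 and 5.2).

For reflective symmetry, independent symmetrizers of least variance were introduced in [4]; see [9] and the recent papers [7] and [8]. There a symmetrizer always exists, and it never needs more energy than the signal. For rotations, the closest work we know is that of Kudina [5]. She proved that if a spherically symmetric law on $\mathbb R^m$, $m\ge2$, has tails $O(\exp(-r^{2+\varepsilon}))$ for some $\varepsilon>0$, then each of its convolution factors is spherically symmetric about some point. She also showed that this fails for $\varepsilon=0$. Theorem 3.1 identifies all convolution factors of invariant laws, for every compact group of orthogonal matrices. We could not consult Kudina's later note [6], so some overlap with the spherical case of that theorem cannot be excluded. We know of no earlier bounds for $\kappa$.

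As in [3], we identify $\mathbb C^d$ with $\mathbb R^m$, $m:=2d$, and write $W$ for $Z$ regarded as a real vector. Its law is $\mu$. Multiplication by $\mathrm i$ becomes an orthogonal matrix $J$, and multiplication by $\mathrm e^{\mathrm i\vartheta}$ becomes

$$M_\vartheta=\cos\vartheta\,\mathrm I_m+\sin\vartheta\,J.$$

The *spectrum* of a function $g$ is the support of $\widehat g(s)=\int \mathrm e^{\mathrm is^\top x}g(x)\,\mathrm dx$. Throughout, $\Phi$ is uniform on $\Theta$ and independent of everything else. Since $\frac2\pi\arcsin t\le t$ on $[0,1]$,

$$\mathbb P\big(|\mathrm{Im}(\mathrm e^{\mathrm i\Phi}z)|\le t\big)\le t/|z|,\qquad z\in\mathbb C\setminus\{0\},\ t>0. \tag{3}$$

**Remark 1.1.** The second-order version of the problem is trivial. If $Z$ is centred with finite variance and $Z'$ is an independent copy, then $Z+\mathrm iZ'$ is proper. For Gaussian $Z$ this sum also satisfies $H_0$.

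**Remark 1.2.** Let $\varphi_Z(z)=\mathbb E\exp(\mathrm i\,\mathrm{Re}(z^{\mathrm H}Z))$ be the characteristic function (CF) of $Z$. If $N$ is a circularizer, then $\varphi_{Z+N}=\varphi_Z\varphi_N$ is constant on each circle $\{\mathrm e^{\mathrm i\vartheta}z:\vartheta\in\Theta\}$. Hence

$$\varphi_Z(\mathrm e^{\mathrm i\vartheta}z)=0\ \text{ for some }\vartheta\quad\Longrightarrow\quad\varphi_{Z+N}(z)=0. \tag{4}$$

This can force $\varphi_{Z+N}$ to have compact support, which is why our exact constructions use functions with bounded spectrum.

Section 2 contains the basic construction, and Section 3 settles existence. Section 4 determines the order of $\kappa$. Approximate symmetry is treated in Section 5, and Section 6 gives two applications.

## 2 Construction of the noise

Let $G$ be a closed group of orthogonal $(m\times m)$-matrices. In this section and the next, "invariant" means invariant under $G$. Put

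$$Dg:=g-\mu*g.$$

We seek $g\ge0$ such that $\tau:=\mu*g$ is invariant. This equation reads $g=\tau+Dg$, and a Neumann series would give only a signed solution. We repair the sign at each step by adding an invariant function. A related positivity theorem, without an invariance constraint, is due to Ruzsa and Székely [10]: an integrable function with positive integral becomes non-negative after convolution with a suitable non-zero, non-negative function.

**Lemma 2.1.** *Let $\omega\ge1$ be measurable, and let $\mathbb B$ be a normed space of real functions on $\mathbb R^m$ with $\int\omega|g|\le\|g\|_{\mathbb B}$. Suppose that*

*(a) for each $g\in\mathbb B$ there is an invariant $\tau\in\mathbb B$ with $|g|\le\tau$ and $\|\tau\|_{\mathbb B}\le7\|g\|_{\mathbb B}$;*

*(b) $D$ maps $\mathbb B$ into itself, and $\|Dg\|_{\mathbb B}\le\|g\|_{\mathbb B}/16$;*

*(c) $\mathbb B$ contains an invariant probability density $\tau_0$.*

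*Then there is a probability density $q$ such that $\mu*q$ is invariant and $\int\omega q\le2\|\tau_0\|_{\mathbb B}$.*

**Proof.** Put $g_0:=\tau_0$. Given $g_k$, let $\tau_{k+1}$ be a majorant of $Dg_k$ as in (a), and set $g_{k+1}:=Dg_k+\tau_{k+1}$. Then $g_{k+1}\ge0$, and both $g_{k+1}$ and $\tau_{k+1}$ have norm at most $\|g_k\|_{\mathbb B}/2$. Thus $g:=\sum_kg_k$ and $\tau:=\sum_k\tau_k$ converge in $L^1$, and $\int\omega g\le2\|\tau_0\|_{\mathbb B}$.

Since $D$ is bounded on $L^1$, summation gives $g=Dg+\tau$, that is, $\mu*g=\tau$. Finally, $g\ge\tau_0$ implies $\int g\ge1$, and we take $q:=g/\int g$. ∎

## 3 The role of the tails

Existence is governed by the function

$$Q(x):=\sup_{M\in G}\mathbb P(\|MW-x\|<1),\qquad x\in\mathbb R^m,$$

which is invariant and lower semicontinuous. In the next two statements, the case $p=0$ concerns existence alone.

**Theorem 3.1.** *Let $p\ge0$. There is a random vector $N$, independent of $W$, such that $W+N$ has an invariant law and $\mathbb E\|W+N\|^p<\infty$ if and only if*

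$$\int_{\mathbb R^m}(1+\|x\|)^p\,Q(x)\,\mathrm dx<\infty. \tag{5}$$

For $G=\{M_\vartheta:\vartheta\in\Theta\}$, the theorem shows that at most one moment is lost, and that this loss does occur.

**Corollary 3.2.** *Let $p\ge0$. If $\mathbb E\|Z\|^{p+1}<\infty$, then $Z$ has a circularizer with $\mathbb E\|N\|^p<\infty$. If $Z$ takes values in $\mathbb R^d\subset\mathbb C^d$, the converse holds as well.*

**Proof of Theorem 3.1.** Let $v_m$ be the volume of the unit ball. Suppose that $S=W+N$ is as stated, and choose $r$ with $\mathbb P(\|N\|\le r)\ge1/2$. For $M\in G$, invariance and independence give

$$\mathbb P(\|S-x\|<r+1)=\mathbb P(\|MS-x\|<r+1)\ge\tfrac12\,\mathbb P(\|MW-x\|<1).$$

By Fubini's theorem, the integral in (5) is at most $2v_m(r+1)^m\,\mathbb E(2+r+\|S\|)^p<\infty$.

Conversely, assume (5). Taking $M=\mathrm I_m$ in the definition of $Q$ shows that $\mathbb E\|W\|^p<\infty$. It therefore suffices to apply Lemma 2.1 with $\omega(x):=(1+\delta\|x\|)^p$ for some $\delta\in(0,1]$. Note that $\omega(x+y)\le\omega(x)\omega(y)$. We use a norm defined through majorants, in the spirit of Beurling [1], and the localization step from the usual proof of Wiener's lemma.

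Let $\mathbb L$ consist of the real continuous $g$ with $\int\omega|g|<\infty$ and spectrum in $\{\|s\|\le\delta\}$. Such functions are bounded. Let $\mathbb B$ be the space of those $g\in\mathbb L$ for which

$$\|g\|_{\mathbb B}:=\inf\Big\{\int\omega\tau:\ \tau\in\mathbb L\text{ invariant},\ |g|\le\tau\Big\}<\infty.$$

Condition (a) is immediate. For (c), take the normalized square of a real radial Schwartz function with spectrum in $\{\|s\|\le\delta/2\}$.

To prove (b), fix a real radial Schwartz function $\chi$ with $\widehat\chi=1$ on the unit ball, and put $\chi_\delta(x):=\delta^m\chi(\delta x)$. Then $Dg=(D\chi_\delta)*g$ for $g\in\mathbb L$. It is enough to find an invariant function $u$ with

$$|D\chi_\delta|\le u,\qquad\int\omega u\le1/16. \tag{6}$$

Indeed, if $\tau\in\mathbb L$ is an invariant majorant of $|g|$, then $u*\tau\in\mathbb L$ is an invariant majorant of $|Dg|$, and $\int\omega\,(u*\tau)\le\frac1{16}\int\omega\tau$.

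Define the radial function

$$h(x):=\sup_{\|y-x\|\le1}\big(|\chi(y)|+\|\nabla\chi(y)\|\big),$$

and let $h_\delta(x):=\delta^mh(\delta x)$. The number $H:=\int\omega h_\delta$ is finite and does not depend on $\delta$. Let $1\le r\le1/\delta$. If $\|w\|\le r$, then

$$|\chi_\delta(x)-\chi_\delta(x-w)|\le\delta r\,h_\delta(x).$$

If $\|w\|>r$, we use

$$|\chi_\delta(x)-\chi_\delta(x-w)|\le h_\delta(x)+\frac1{v_m}\int_{\|y-w\|<1}h_\delta(x-y)\,\mathrm dy.$$

Put $Q_r(y):=Q(y)\mathbf 1\{\|y\|>r-1\}$. Integration with respect to $\mu(\mathrm dw)$ yields

$$|D\chi_\delta|\le u:=\big(\delta r+\mathbb P(\|W\|>r)\big)h_\delta+v_m^{-1}\,h_\delta*Q_r.$$

This function is invariant, and

$$\int\omega u\le H\Big(\delta r+\mathbb P(\|W\|>r)+v_m^{-1}\int(1+\|y\|)^pQ_r(y)\,\mathrm dy\Big).$$

Choosing first $r$ large and then $\delta$ small gives (6). ∎

**Proof of Corollary 3.2.** The value $Q(x)$ is at most the probability that $x$ lies within distance 1 of the circle $\{M_\vartheta W:\vartheta\in\Theta\}$. This neighbourhood has volume $O(1+\|W\|)$ and lies in the ball of radius $1+\|W\|$. Hence $\mathbb E\|W\|^{p+1}<\infty$ implies (5), and the first assertion follows.

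Now let $Z$ be real, and let $N$ be a circularizer with $\mathbb E\|N\|^p<\infty$. For $S=Z+N$ we have $\mathrm{Re}\,S\stackrel{\mathcal D}{=}\mathrm{Im}\,S=\mathrm{Im}\,N$. Thus $\mathbb E\|S\|^p<\infty$, and (5) holds.

The event $\|\mathrm e^{\mathrm i\vartheta}Z-x\|<1$ is possible only if $\|\mathrm{Im}(\mathrm e^{-\mathrm i\vartheta}x)\|<1$. Applying (3) to the largest coordinate of $x\in\mathbb C^d$ gives

$$\mathbb P(\|\mathrm e^{\mathrm i\Phi}Z-x\|<1)\le\sqrt d\,Q(x)/\|x\|.$$

Multiplying by $\|x\|^{p+1}$ and integrating, we obtain $\mathbb E(\|Z\|-1)_+^{p+1}<\infty$. ∎

## 4 The role of the dimension

The preceding proof gives no useful control of the energy for large $d$. We now apply Lemma 2.1 to a different space, in which majorants are sums of squares and the estimates do not depend on $d$. From now on $G=\{M_\vartheta:\vartheta\in\Theta\}$.

**Theorem 4.1.** *There is an absolute constant $C$ such that (2) holds for every $d\ge1$ and every $Z$.*

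**Proof.** We may assume that $0<\mathbb E\|Z\|^3<\infty$. Divide $Z$ by the larger of $(\mathbb E\|Z\|^2)^{1/2}$ and $(\mathbb E\|Z\|^3/m)^{1/3}$. It then suffices to bound $\kappa(Z)$ by an absolute multiple of $m$, given that

$$\mathbb E\|W\|^2\le1,\qquad\mathbb E\|W\|^3\le m. \tag{7}$$

Put $\delta:=2^{-9}$, $L:=\sqrt m/\delta$ and

$$\omega(x):=1+\frac{\|x\|^2}{L^2},\qquad b(w):=1+\frac{\|w\|}{L},\qquad\beta(w):=1+\frac{\|w\|}{m}.$$

Further, let

$$\Sigma:=\mathbb E[\beta(W)WW^\top],\qquad A:=\Sigma+J\Sigma J^\top+\mathrm I_m/m,\qquad\mathcal E:=\{s:s^\top As\le\delta^2\}.$$

Then $\operatorname{tr}A\le5$. Since $A$ commutes with $J$, the compact ellipsoid $\mathcal E$ is invariant. In what follows, $V$ stands for either $W$ or $JW$. By construction,

$$\mathbb E[\beta(W)(s^\top V)^2]\le\delta^2,\qquad s\in\mathcal E. \tag{8}$$

*Step 1: an estimate in a Hilbert space.* Let $\mathbb H$ be the Hilbert space of real $f$ with spectrum in $\mathcal E$ and $\|f\|_{\mathbb H}^2:=\int\omega f^2<\infty$. Its elements are smooth. By Fourier inversion, convergence in $\mathbb H$ implies uniform convergence of the functions and their gradients. Since $\omega(x+w)\le b(w)^2\omega(x)$, we have $\|f(\cdot-w)\|_{\mathbb H}\le b(w)\|f\|_{\mathbb H}$.

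For $f\in\mathbb H$, the $\mathbb R^{m+1}$-valued function $F(x):=(f(x),xf(x)/L)$ has spectrum in $\mathcal E$, and $\|F\|_2=\|f\|_{\mathbb H}$. With $\partial_y:=y^\top\nabla$, the product rule gives

$$\|\partial_yf\|_{\mathbb H}\le\|\partial_yF\|_2+\frac{\|y\|}{L}\|f\|_{\mathbb H}. \tag{9}$$

In particular, $\partial_y$ is bounded on $\mathbb H$. Plancherel's theorem and (8) yield

$$\mathbb E[\beta(W)\|\partial_VF\|_2^2]\le\delta^2\|f\|_{\mathbb H}^2.$$

Moreover, $L^2\ge m$ and (7) imply

$$\mathbb E\frac{b(W)^4}{\beta(W)}\le8\,\mathbb E\Big[1+\frac{\|W\|^3}{m}\Big]\le16,\qquad\mathbb E\big[b(W)^2\|W\|\big]\le2\,\mathbb E\Big[\|W\|+\frac{\|W\|^3}{m}\Big]\le4.$$

We apply the Cauchy–Schwarz inequality to the first term of (9), and use $1/L\le\delta$ for the second. The result is

$$\mathbb E\big[b(W)^2\|\partial_Vf\|_{\mathbb H}\big]\le8\delta\|f\|_{\mathbb H}. \tag{10}$$

*Step 2: the space $\mathbb B$.* Let $\mathbb A$ be the weak product of $\mathbb H$ with itself. It consists of the functions

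$$g=\sum_jf_jh_j\quad\text{with}\quad\sum_j\|f_j\|_{\mathbb H}\|h_j\|_{\mathbb H}<\infty,$$

and $\|g\|_{\mathbb A}$ is the infimum of the latter sum over all representations. We have $\int\omega|g|\le\|g\|_{\mathbb A}$. Concatenating representations shows that $\mathbb A$ is complete. Convergence in $\mathbb A$ again implies uniform convergence of the functions and their gradients.

The rotations $M_\vartheta$ act isometrically on $\mathbb A$. Rotates and translates of $g$ depend continuously on the parameter, as one sees by approximating $g$ by finite sums. The expectations below may therefore be read both pointwise and as Bochner integrals in $\mathbb A$. Step 1 and the product rule give

$$\|g(\cdot-w)\|_{\mathbb A}\le b(w)^2\|g\|_{\mathbb A},\qquad\mathbb E\big[b(W)^2\|\partial_Vg\|_{\mathbb A}\big]\le16\delta\|g\|_{\mathbb A}. \tag{11}$$

Let $\mathcal Jg(x):=(Jx)^\top\nabla g(x)$, so that $\frac{\mathrm d}{\mathrm d\vartheta}g(M_\vartheta x)=(\mathcal Jg)(M_\vartheta x)$. Define

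$$\mathbb B:=\{g\in\mathbb A:\mathcal Jg\in\mathbb A\},\qquad\|g\|_{\mathbb B}:=\|g\|_{\mathbb A}+\|\mathcal Jg\|_{\mathbb A}.$$

*Step 3: condition (a).* For $g\in\mathbb A$, choose a representation with $\|f_j\|_{\mathbb H}=\|h_j\|_{\mathbb H}$ and $\sum_j\|f_j\|_{\mathbb H}^2\le2\|g\|_{\mathbb A}$. Then $g^*:=\frac12\sum_j(f_j^2+h_j^2)$ satisfies $|g|\le g^*$ and $\|g^*\|_{\mathbb A}\le2\|g\|_{\mathbb A}$.

The oscillation of a $2\pi$-periodic $C^1$-function $u$ is at most $\frac12\int_\Theta|u'|$. Hence $|u(0)|\le\mathbb E|u(\Phi)|+\pi\mathbb E|u'(\Phi)|$. For $g\in\mathbb B$ and $u(\vartheta)=g(M_\vartheta x)$, this gives

$$|g(x)|\le\tau(x):=\mathbb E\big[g^*(M_\Phi x)+\pi(\mathcal Jg)^*(M_\Phi x)\big].$$

The function $\tau\in\mathbb A$ is invariant. Thus $\mathcal J\tau=0$ and $\|\tau\|_{\mathbb B}\le2\pi\|g\|_{\mathbb B}\le7\|g\|_{\mathbb B}$.

*Step 4: condition (b).* For $g\in\mathbb A$ we have

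$$Dg=\mathbb E\int_0^1(\partial_Wg)(\cdot-tW)\,\mathrm dt,$$

so $\|Dg\|_{\mathbb A}\le16\delta\|g\|_{\mathbb A}$ by (11). For $g\in\mathbb B$, differentiate under the expectation and write $Jx=J(x-W)+JW$. This gives

$$\mathcal JDg=D\mathcal Jg-\mathbb E\big[(\partial_{JW}g)(\cdot-W)\big].$$

By (11), the right-hand side belongs to $\mathbb A$ and has norm at most $16\delta\|g\|_{\mathbb B}$. Altogether, $\|Dg\|_{\mathbb B}\le32\delta\|g\|_{\mathbb B}=\|g\|_{\mathbb B}/16$.

*Step 5: condition (c).* Let $\widehat f_0$ be the positive multiple of $(\delta^2-s^\top As)_+$ for which $\int f_0^2=1$. Then $f_0$ is real and invariant. Plancherel's theorem and the substitution $t=A^{1/2}s/\delta$ yield

$$\int\|x\|^2f_0^2=\frac{\int\|\nabla\widehat f_0\|^2}{\int\widehat f_0^{\,2}}=\frac{\operatorname{tr}A}{m\delta^2}\cdot\frac{\int_0^14r^{m+1}\,\mathrm dr}{\int_0^1(1-r^2)^2r^{m-1}\,\mathrm dr}=\frac{(m+4)\operatorname{tr}A}{2\delta^2}\le8L^2.$$

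So $\tau_0:=f_0^2$ satisfies $\|\tau_0\|_{\mathbb B}\le9$. Lemma 2.1 now provides a circularizer with $\mathbb E\|N\|^2\le18L^2=18m/\delta^2$. ∎

We turn to lower bounds. Let $U$ be uniformly distributed on $\{\pm e_1,\ldots,\pm e_d\}$, where $e_1,\ldots,e_d$ is the standard basis of $\mathbb C^d$.

**Theorem 4.2.** *(i) If $Z$ takes values in $\mathbb R^d$, then $\kappa(Z)\ge\frac1{16}\sum_{j=1}^d(\mathbb E|Z^{(j)}|^3)^{2/3}$.*

*(ii) We have $\kappa(U)\ge3d/(8\pi^2)$.*

**Proof.** (i) Each coordinate of a circularizer circularizes the corresponding coordinate of $Z$, so we may take $d=1$. Let $N$ be a circularizer with $\mathbb E|N|^2\le\sigma^2$, where $\sigma>0$, and put $S:=Z+N$. Since $\mathrm{Im}\,S=\mathrm{Im}\,N$, we have $\mathbb E|S|^2=2\mathbb E(\mathrm{Im}\,S)^2\le2\sigma^2$.

The event $B:=\{|N|\le2\sigma\}$ is independent of $Z$ and has probability at least $3/4$. From $S\stackrel{\mathcal D}{=}\mathrm e^{\mathrm i\Phi}S$ and (3),

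$$\mathbb E[|S|^3\mathbf 1_B]\le\mathbb E\big[|S|^3\mathbf 1\{|\mathrm{Im}\,S|\le2\sigma\}\big]\le2\sigma\,\mathbb E|S|^2\le4\sigma^3.$$

Minkowski's inequality gives $(\frac34\mathbb E|Z|^3)^{1/3}\le(4^{1/3}+2)\sigma$. Hence $(\mathbb E|Z|^3)^{1/3}\le4\sigma$.

(ii) Let $N$ be a circularizer of $U$, and put $\xi:=\frac{2\pi}3\mathrm{Im}\,N=\frac{2\pi}3\mathrm{Im}(U+N)$. The CF of $U$ is

$$\varphi_U(z)=\frac1d\sum_{j=1}^d\cos(\mathrm{Re}\,z_j).$$

Suppose that $t\in\{0,\pm1,\pm2\}^d$ has $k\ge2d/3$ non-zero entries, and let $z:=2\pi\mathrm it/3$. Then $\varphi_U(z)=1$ and $\varphi_U(\mathrm iz)=1-3k/(2d)\le0$. By the intermediate value theorem and (4),

$$\mathbb E\,\mathrm e^{\mathrm it^\top\xi}=\varphi_{U+N}(z)=0.$$

With $c(x):=\frac23\cos x+\frac13\cos2x$, it follows that

$$\mathbb E\prod_{j\in\mathcal I}c(\xi_j)=0\quad\text{for all }\mathcal I\subset\{1,\ldots,d\}\text{ with }|\mathcal I|\ge2d/3. \tag{12}$$

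Put $a(x):=(1+2c(x))/3=(1+2\cos x)^2/9\in[0,1]$, and consider the polynomial

$$P(\zeta):=\mathbb E\prod_{j=1}^d\big(a(\xi_j)+\zeta(1-a(\xi_j))\big)=\mathbb E\prod_{j=1}^d\Big(\frac{1+2\zeta}3+\frac{2(1-\zeta)}3\,c(\xi_j)\Big).$$

The first form shows that $|P|\le1$ on the closed unit disc and that $P(1)=1$. The second form and (12) show that $(1+2\zeta)^r$ divides $P$, where $r:=\lceil d/3\rceil$. Since $|1+2\zeta|=|2+\zeta|$ on the unit circle, the maximum principle yields

$$P(\zeta)\le\Big(\frac{1+2\zeta}{2+\zeta}\Big)^r,\qquad0\le\zeta\le1.$$

Equality holds at $\zeta=1$, so $P'(1)\ge r/3\ge d/9$. On the other hand,

$$1-a(x)=\tfrac49(1-\cos x)+\tfrac29(1-\cos2x)\le\tfrac23x^2.$$

Therefore

$$\frac d9\le P'(1)=\sum_{j=1}^d\mathbb E[1-a(\xi_j)]\le\frac{8\pi^2}{27}\,\mathbb E\|N\|^2.\qquad∎$$

Below, $\asymp$ denotes equality up to absolute constant factors.

**Corollary 4.3.** *For $0<a\le b$ and $d\ge1$,*

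$$\sup\big\{\kappa(Z):\ \mathbb E\|Z\|^2\le a^2,\ \mathbb E\|Z\|^3\le b^3\big\}\asymp da^2+d^{1/3}b^2.$$

*If $Z$ has independent real coordinates, then $\kappa(Z)\asymp\sum_j(\mathbb E|Z^{(j)}|^3)^{2/3}$.*

**Proof.** The upper bound in the first assertion is Theorem 4.1. For the lower bound, $Z=aU$ accounts for the term $da^2$, by Theorem 4.2(ii). Next, let $Z$ equal $(b^3/a^2)U$ with probability $(a/b)^6$, independently of $U$, and $0$ otherwise. This vector satisfies both constraints, and Theorem 4.2(i) gives $\kappa(Z)\ge d^{1/3}b^2/16$.

For the second assertion, circularize the coordinates independently, using Theorem 4.1 with $d=1$, and compare with Theorem 4.2(i). ∎

## 5 Approximate circular symmetry

The total variation distance of two laws is their largest difference on a Borel set. Let $\kappa_\varepsilon(Z)$ be the infimum of $\mathbb E\|N\|^2$ over all $N$, independent of $Z$, for which the law of $Z+N$ is within distance $\varepsilon$ of a circularly symmetric law.

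**Theorem 5.1.** *Let $0<\varepsilon\le1/2$ and $\ell:=\log(2/\varepsilon)$. Then*

$$\kappa_\varepsilon(Z)\le30\,\ell\,(\ell+d^{1/3})\,(\mathbb E\|Z\|^3)^{2/3}.$$

**Proof.** We hide the signal as one jump of a compound Poisson vector. Assume that $\mathbb E\|W\|^3=1$, and note that $\ell>1$. Let $\gamma$ be the density of $\mathrm N(0,\sigma^2\mathrm I_m)$, where $\sigma^2:=\ell d^{-2/3}$. For $w\in\mathbb R^m$, put

$$K=K(w):=\big\lceil3(\ell+d^{1/3}\|w\|)\big\rceil,\qquad\eta:=\frac{\ell}{\ell+d^{1/3}\|w\|}\le1.$$

We use the de la Vallée Poussin kernel

$$\Psi_K(\vartheta):=\sum_kc_k\mathrm e^{\mathrm ik\vartheta},\qquad c_k:=\min\{1,(2-|k|/K)_+\}.$$

It satisfies $\Psi_K\le\sum_kc_k=3K$.

Fix $w$ and a Borel set $B$, and let $u(\vartheta):=\int_B\gamma(x-M_\vartheta w)\,\mathrm dx$. This periodic function extends to an entire function of $\vartheta$. For complex $\vartheta$, the imaginary part of $M_\vartheta w\in\mathbb C^m$ has norm $\|w\|\,|\sinh(\mathrm{Im}\,\vartheta)|$. Since $\sinh^2\eta\le2\eta^2$, we get

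$$|u(\vartheta)|\le\exp\Big(\frac{\|w\|^2\sinh^2\eta}{2\sigma^2}\Big)\le\mathrm e^\ell,\qquad|\mathrm{Im}\,\vartheta|\le\eta.$$

A shift of the contour shows that the Fourier coefficients of $u$ are $u_k=\mathbb E[u(\Phi-\mathrm i\eta)\zeta^k]$, where $\zeta:=\mathrm e^{-\eta-\mathrm i\Phi}$. Furthermore,

$$\sum_{k>0}(1-c_k)\zeta^k=\frac{\zeta^{K+1}-\zeta^{2K+1}}{K(1-\zeta)^2},\qquad\mathbb E|1-\zeta|^{-2}=\frac1{1-\mathrm e^{-2\eta}}.$$

Consequently $|\sum_{k>0}(1-c_k)u_k|\le\mathrm e^{\ell-K\eta}/(K\sinh\eta)$. The sum over $k<0$ is the complex conjugate of this sum. As $K\eta\ge3\ell$, we obtain

$$\big|u(0)-\mathbb E[u(\Phi)\Psi_K(\Phi)]\big|=\Big|\sum_k(1-c_k)u_k\Big|\le\frac{\mathrm e^{-\ell}}{\ell}. \tag{13}$$

Now define finite positive measures by

$$\Lambda_0(B):=\ell\,\mathbb E\big[3K(W)\mathbf 1\{M_\Phi W\in B\}\big],$$

$$\Lambda'(B):=\ell\,\mathbb E\big[\big(3K(W)-\Psi_{K(W)}(\Phi)\big)\mathbf 1\{M_\Phi W\in B\}\big],\qquad\Lambda_1:=\ell\mu+\Lambda'.$$

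The measure $\Lambda_0$ is invariant, and it has the same total mass as $\Lambda_1$. Integrating (13) with respect to $\mu$ gives $|(\gamma*(\Lambda_1-\Lambda_0))(B)|\le\mathrm e^{-\ell}$ for every $B$.

Let $\Pi_t$ be the compound Poisson law with intensity measure $(1-t)\Lambda_0+t\Lambda_1$. Differentiating the exponential series gives

$$\Pi_1-\Pi_0=\int_0^1(\Lambda_1-\Lambda_0)*\Pi_t\,\mathrm dt.$$

Hence $\gamma*\Pi_1$ is within distance $\mathrm e^{-\ell}$ of the circularly symmetric law $\gamma*\Pi_0$.

Since $\Lambda_1=\ell\mu+\Lambda'$, the law $\gamma*\Pi_1$ is that of $S:=\sum_{j=1}^\nu W_j+R$. Here $\nu$ is Poisson with mean $\ell$, the $W_j$ have law $\mu$, the vector $R$ collects the Gaussian term and the jumps from $\Lambda'$, and all are independent. Take $W=W_1$ and

$$N:=\sum_{j=2}^\nu W_j+R.$$

Then $N$ is independent of $W$, and $W+N=S$ unless $\nu=0$. So the law of $W+N$ is within distance $2\mathrm e^{-\ell}=\varepsilon$ of $\gamma*\Pi_0$.

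Finally, $\mathbb E[\Psi_K(\Phi)M_\Phi]=\mathrm I_m$ implies $\mathbb ES=0$. Using $K(w)\le4(\ell+d^{1/3}\|w\|)$, we find

$$\mathbb E\|S\|^2=3\ell\,\mathbb E[K(W)\|W\|^2]+m\sigma^2\le14\,\ell(\ell+d^{1/3}).$$

The assertion follows from $\mathbb E\|N\|^2\le2\mathbb E\|S\|^2+2$. ∎

The order $d^{1/3}$ is optimal, and a test based on a single observation shows this. For $z\in\mathbb C^d$, let

$$T^*(z):=8\|z\|^2\min\{|\mathrm{Im}\,z_j|:\ |z_j|\ge1/2\},$$

with $T^*(z):=\infty$ if there is no such $j$.

**Theorem 5.2.** *Let $0<\alpha<1$. If $S$ satisfies $H_0$, then $\mathbb P(T^*(S)\le\alpha)\le\alpha$. If $N$ is independent of $U$, then*

$$\mathbb P\big(T^*(U+N)\le\alpha\big)\ge1-\frac{200\,\mathbb E\|N\|^2}{\alpha^2d^{1/3}}.$$

*In particular, $\kappa_\varepsilon(U)\ge d^{1/3}/12800$ for every $\varepsilon\le1/2$.*

**Proof.** At most $4\|z\|^2$ coordinates of $z$ have modulus at least $1/2$. By (3) and the union bound, $\mathbb P(T^*(\mathrm e^{\mathrm i\Phi}z)\le\alpha)\le\alpha$ for each $z$. This proves the first claim.

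Let $I$ be the index of the non-zero coordinate of $U$, and put $t:=\alpha d^{1/6}/10$. By independence, $\mathbb E|N^{(I)}|^2=\mathbb E\|N\|^2/d$. Thus, with probability at least $1-2\mathbb E\|N\|^2/t^2$, we have both $\|N\|\le t$ and $|N^{(I)}|\le t/\sqrt d\le1/10$. Since $1+t\le1.1\,d^{1/6}$, on this event

$$T^*(U+N)\le8(1+t)^2\,t/\sqrt d\le\alpha.$$

For the last claim, take $\alpha=1/4$. If the law of $U+N$ is within distance $1/2$ of a circularly symmetric law, the rejection probability is at most $3/4$. This forces $\mathbb E\|N\|^2\ge d^{1/3}/12800$. ∎

Theorems 5.1 and 5.2 determine the worst-case order in $d$ for each fixed $\varepsilon$. We do not know the optimal dependence on $\varepsilon$.

## 6 Applications

### 6.1 Hiding non-circularity from a test

Let $\mathbb E\|Z\|^3\le1$ and $n\ge2$, and apply Theorem 5.1 with $\varepsilon=n^{-2}$. We obtain a noise $N$ of energy $O(\log n\,(\log n+d^{1/3}))$. Every level-$\alpha$ test of $H_0$ based on $n$ independent copies of $Z+N$ then rejects with probability at most $\alpha+1/n$.

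If $n$ grows at most polynomially in $d$, this energy is $O(d^{1/3}\log d)$. By Theorem 5.2, energy $o(d^{1/3})$ does not hide $U$ even from one observation.

An unlimited sample changes the answer. By Theorem 4.1 of [3], $T_n/n$ converges almost surely to a limit that vanishes only under $H_0$. Theorem 4.2(ii) therefore shows that $T_n\to\infty$ almost surely for samples from $U+N$ whenever $\mathbb E\|N\|^2<3d/(8\pi^2)$. By (2), energy $O(d)$ suffices to hide any $Z$ with $\mathbb E\|Z\|^3\le1$ at all sample sizes.

### 6.2 A discrete complex random variable

Section 5.3 of [3] uses the uniform law on $\{\pm1\pm\mathrm i\}$ as an alternative that is proper but not circularly symmetric. Let $Z$ have this law, and let $j_0$ and $j_2$ be the first positive zeros of the Bessel functions of the first kind of orders 0 and 2. We show that

$$7.37<\frac{16j_0^2}{\pi^2}-2\le\kappa(Z)\le\frac{16j_2^2}{3\pi^2}-2<12.26. \tag{14}$$

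The CF $\cos s_1\cos s_2$ has a zero on each circle of radius at least $\pi/2$. By (4), $\varphi_{Z+N}$ vanishes for $\|s\|\ge\pi/2$ whenever $N$ is a circularizer. In particular, $\varphi_{Z+N}$ is not analytic, so $\mathbb E\,\mathrm e^{t|N|}=\infty$ for all $t>0$. By Corollary 3.2, however, any prescribed polynomial moment can be made finite.

By [2], a density on $\mathbb R^2$ whose CF vanishes outside the disc of radius $r$ has second moment at least $4j_0^2/r^2$. Since $\mathbb E|Z+N|^2=2+\mathbb E|N|^2$, the lower bound in (14) follows.

For the upper bound, let $f$ be a real radial Schwartz function on $\mathbb R^6$ with $\int f^2=1$ and spectrum in the open ball of radius $\pi/4$. Let $\rho$ be a two-dimensional marginal density of $f^2$. It is radial, and its spectrum is a compact subset of $\{\|s\|<\pi/2\}$. Hence

$$\widehat q(s):=\frac{\widehat\rho(s)}{\cos s_1\cos s_2}$$

defines a real Schwartz function $q$, even in each variable, with $\int q=1$ and $\mu*q=\rho$. Telescoping gives

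$$q(x,y)=4\sum_{j,k\ge0}(-1)^{j+k}\rho(x+2j+1,\,y+2k+1).$$

Split a random vector with density $f^2$ into two blocks in $\mathbb R^3$, with norms $R_1$ and $R_2$. Given these norms, the first coordinates of the blocks are independent. By Archimedes' theorem, they are uniform on $[-R_1,R_1]$ and $[-R_2,R_2]$. Thus, almost everywhere,

$$\rho(x,y)=\mathbb E\left[\frac{\mathbf 1\{|x|<R_1\}\,\mathbf 1\{|y|<R_2\}}{4R_1R_2}\right].$$

For $x\ge0$, the sum $\sum_{j\ge0}(-1)^j\mathbf 1\{x+2j+1<R_1\}$ equals 0 or 1, and likewise for $y$. So $q\ge0$ on the positive quadrant, and by symmetry everywhere.

It follows that $q$ is the density of a circularizer with energy $\frac13\int\|x\|^2f^2-2$. By Plancherel's theorem, the infimum of $\int\|x\|^2f^2$ over admissible $f$ is the first Dirichlet eigenvalue of the ball of radius $\pi/4$ in $\mathbb R^6$, namely $16j_2^2/\pi^2$. This proves (14).
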